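# Incorrectness Separation Logic with Pointer Arithmetic and Space-Bounded Allocators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incorrectness Separation Logic (ISL) is meant to report only real bugs. Its semantics, however, lets an allocation return any free address, and pointer arithmetic lets a program depend on that choice. We prove that every space-efficient allocator offers all of this nondeterminism on a large part of its memory. Fix a bound $m$ on the number of allocations in a run and a bound $n$ on block sizes. Suppose that an allocator sees only the sequence of requests and keeps up to $k$ live blocks at addresses at most $ck$. Then there is a pool of $\lfloor\gamma k/c^m\rfloor$ blocks of each size, where $\gamma=\gamma(m,n)>0$, on which every such ISL run really occurs when a second client interleaves suitable requests of its own. Consequently, within these bounds, a bug occurs on all large linear-space allocators exactly when it occurs on all large pools of positive density. Using Szemerédi's theorem, we decide this property for loop-free programs started on the empty heap, given the bound on block sizes. Whether the property holds for some bound is undecidable.

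**Keywords:** Incorrectness Logic · Separation Logic · Pointer Arithmetic · Memory Allocation · Decidability

## 1 Introduction

### 1.1 Background

A bug finder is useful when its reports can be trusted. Reverse Hoare Logic [5] and Incorrectness Logic [13] provide this guarantee by under-approximation. The triple $[P]\ \mathbb C\ [\epsilon:Q]$ asserts that each state satisfying $Q$ is the end of an execution of $\mathbb C$ that starts in $P$ and exits as $\epsilon\in\{ok,er\}$ indicates. A valid $er$ triple with a satisfiable postcondition therefore certifies a failing execution.

Raad et al. [14] carried this idea to heap programs in Incorrectness Separation Logic (ISL). Lee and Nakazawa studied its relative completeness [10] and then added arrays, memory blocks and pointer arithmetic [11]. In their semantics, an allocation may return any block that is not in use, including previously freed memory.

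For a correctness proof, this nondeterminism is a safe assumption, because it includes the behavior of every allocator. For an incorrectness proof, the inclusion goes the wrong way. The proof chooses addresses that produce a failure, whereas an actual allocator follows its own policy. Consider the following code, with addresses read as integers.

```c
char *x = malloc(1), *y = malloc(1), *z = malloc(1);
if (y == x + 1) abort();                // (a)
if (x < y && y - x == z - y) abort();   // (b)
```

Both failures are bugs according to ISL. An allocator that leaves gaps between blocks never shows (a). An allocator can try to prevent (b) by refusing the address $2y-x$ while $x$ and $y$ are live. It may also delay reuse, or consult the whole history of requests. Soundness and completeness with respect to the nondeterministic semantics do not tell us which reports survive such policies.

### 1.2 Our Contribution: ISL on Space-Bounded Allocators

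We determine which reports survive all linear-space allocators, for runs with at most $m$ allocations of size at most $n$. An allocator may be any function of the request history. It does not see who is calling or what memory contains, and it does not move blocks. It must keep up to $k$ live blocks at addresses at most $ck$, and we call $c$ its *overhead*. The program shares the allocator with a second client, which may run between any two of its calls. This client only allocates and frees its own blocks.

- **Finding the ISL semantics inside every allocator (Section 3).** Every allocator has a pool of $\lfloor\gamma k/c^m\rfloor$ blocks of each size on which *every* such run occurs, with exactly the addresses that the run prescribes. For constant overhead, the pool has positive density and $O(k)$ extra requests suffice. The exponent $m$ cannot be lowered below $m-3$.

- **Characterizing the unavoidable bugs (Section 4.1).** A bug can be hidden in linear space if and only if it can be hidden by choosing a dense set of blocks in advance. Dependence on history gives no additional power. This holds whatever the program computes from its addresses. For example, hiding (b) takes an overhead between $\exp((\log k)^{\Omega(1)})$ and $\exp(O(\sqrt{\log k}))$.

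- **Deciding unavoidability (Sections 4.2 and 4.3).** For loop-free programs of [11] started on the empty heap, unavoidability is decidable when $n$ is given. With variable-length arrays, it is undecidable whether some $n$ makes the bug unavoidable.

The results are asymptotic in $k$, and we do not optimize the constants. We use only the semantics of [11], so the results concern valid triples and do not depend on particular proof rules.

## 2 Incorrectness Separation Logic and Allocators

### 2.1 Program Language

We recall the setting of [11]. Values are natural numbers, locations are positive integers, and $\mathtt{null}$ denotes $0$. A *block* is an interval $[l,l+z)$ with *address* $l\ge1$ and *size* $z\ge1$. A *state* $(s,h,B)$ has a store $s$, a finite heap $h$, and a finite set $B$ of pairwise disjoint blocks. A heap cell contains a value or the deallocation mark $\bot$. States are exact: the cells containing values are those of $\bigcup B$.

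**Definition 1 (Programs).** Let $i$ range over natural numbers.

$$
\begin{aligned}
t::={}& i\mid x\mid\mathtt{null}\mid t+t\\
\pi::={}& t\approx t\mid t\not\approx t\mid t\le t\mid t<t\mid \pi*\pi\\
\mathbb C::={}&\mathtt{skip}\mid x:=t\mid x:=\mathtt{*}\mid\mathtt{assume}(\pi)\mid\mathtt{local}\ x\ \mathtt{in}\ \mathbb C\\
&\mid\mathbb C;\mathbb C\mid\mathbb C+\mathbb C\mid\mathbb C^\star\mid\mathtt{error}()\\
&\mid x:=\mathtt{alloc}(t)\mid\mathtt{free}(t)\mid x:=[t]\mid[t]:=t'
\end{aligned}
$$

In tests, $*$ is conjunction. The assertions of [11] also have terms for the bounds of a block. We do not allow these in commands or tests.

If $t$ has value $z\ge1$, then $x:=\mathtt{alloc}(t)$ picks any block of size $z$ disjoint from $\bigcup B$. It adds the block to $B$, fills it with arbitrary values, and assigns its address to $x$. We give $\mathtt{alloc}(0)$ no execution. The command $\mathtt{free}(t)$ removes from $B$ the block with address $t$ and marks its cells $\bot$. It fails if there is no such block. A load or store fails when its address is outside $\bigcup B$. The other commands are standard, and a failure ends the execution.

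A *run* is a terminating execution together with its intermediate states. It exits with $er$ if it fails and with $ok$ otherwise.

**Definition 2 (Validity).** The triple $[P]\ \mathbb C\ [\epsilon:Q]$ is *valid* if every state satisfying $Q$ is the last state of a run of $\mathbb C$ that starts in a state satisfying $P$ and exits with $\epsilon$.

### 2.2 Traces and Allocators

**Definition 3 (Traces).** A *trace* is a finite sequence of *allocations* $+\beta$ and *deallocations* $-\beta$ of blocks. A block is *live* when its most recent event is an allocation. An event $+\beta$ requires $\beta$ to be disjoint from all live blocks, and $-\beta$ requires $\beta$ to be live.

An *object* is an event $+\beta$ together with the next $-\beta$, if there is one. A *subtrace* is obtained by deleting some objects. An *$(m,n)$-trace* has at most $m$ allocations, all of size at most $n$.

A *trace of a run* lists the blocks of its initial state as allocations, in any order, followed by the successful allocations and deallocations of the run.

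**Definition 4 (Allocators).** Let $n,k\ge1$ be integers and let $c\ge1$ be real. An *$(n,k,c)$-allocator* is a function $A$ with an associated set of *$A$-traces*, generated as follows.

1. The empty trace is an $A$-trace.
2. An $A$-trace may be extended by $-\beta$ for any live $\beta$.
3. If an $A$-trace $\eta$ has fewer than $k$ live blocks and $1\le z\le n$, it may be extended by $+A(\eta,z)$. The block $A(\eta,z)$ must have size $z$, have address at most $ck$, and be disjoint from the live blocks.

We call $k$ the *capacity*. The allocator *exhibits* the subtraces of its $A$-traces. It *realizes* a run if it exhibits a trace of that run. It *hides* a set of traces if it exhibits none of them.

For example, first fit is an $(n,k,2n)$-allocator for every $k$, since a live block rules out at most $2n-1$ addresses.

A realized run is an actual execution on $A$. Give the deleted objects to a second client, and interleave its requests with those of the program as in the $A$-trace. The program then receives exactly the blocks of its run, and its successful accesses stay in its own blocks. If the run fails, the second client frees its remaining blocks just before the failing command, so the command also fails in the combined heap. The program's other choices, including the contents of uninitialized cells, remain nondeterministic as in ISL.

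### 2.3 Pools

**Definition 5 (Pools).** Fix $n$. A *pool* is a finite set $U$ of pairwise disjoint blocks of size at most $n$. Its *width* is the minimum, over $1\le z\le n$, of the number of its blocks of size $z$. It is *below $N$* if all its addresses are at most $N$. It *carries* a trace if all blocks of the trace belong to $U$.

A pool of width at least $k$ below $ck$ gives an $(n,k,c)$-allocator: return the lowest block of $U$ that has the requested size and is not live. We call it the *pool allocator* of $U$. It exhibits only traces carried by $U$.

## 3 The Pool Theorem

We show that a client can force any allocator to exhibit a member of a set $\mathcal T$ of traces, provided that every sufficiently wide pool carries a member of $\mathcal T$. The main theorem follows by applying this to the traces that the allocator does not exhibit.

A client can hold only a small fraction of the blocks while it waits for others, and the allocator can adapt to the blocks held. We isolate the choice of what to hold in a finite game. We then show how to make the allocator play this game.

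### 3.1 The Selection Game

Fix $m,n\ge1$, and call $1,\dots,m$ *names*. A *pattern* is a word of letters $+x$ and $-x$, for names $x$, with at most $m$ positive letters. The letters of each name must alternate, starting with $+x$. Let $\Pi$ be the finite set of patterns, and put

$$\theta=\frac1{|\Pi|\,m^m},\qquad D=\frac{8m^2n}{\theta}.$$

Let $u\ge1$ be an integer and let $q$ be a positive multiple of $D$. Define the integers

$$w_i=4n^3u\,q^{m-i}\quad(0\le i\le m),\qquad \Delta_i=w_{i-1}/D\quad(1\le i\le m).$$

Note that $\Delta_i\ge u$.

**Definition 6 (Selection game).** Let $\mathcal T$ be a set of $(m,n)$-traces, and let $V_0$ be a pool with exactly $w_0/n$ blocks of each size. There are two players, Chooser and Lister.

Chooser first announces a pattern $\omega$ and a naming $\nu:V_0\to\{1,\dots,m\}$. In round $i=1,\dots,m$, Lister lists the blocks of $V_{i-1}$ one at a time, in an order that may depend on the play so far. Chooser immediately accepts or rejects each block, accepting exactly $w_i$ in total. The accepted blocks form $V_i$. The last $\Delta_i$ blocks listed in the round become *spoiled* for the rest of the game.

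A trace is *aligned* if $\nu$ is injective on its blocks and replacing the blocks by their names gives $\omega$. Chooser wins if some aligned member of $\mathcal T$ uses only unspoiled blocks of $V_m$.

**Lemma 1.** *If every subset of $V_0$ of width at least $u$ carries a member of $\mathcal T$, then Chooser has a winning strategy.*

*Proof.* If $\mathcal T$ contains the empty trace, Chooser announces the empty pattern. Assume that it does not. The game is finite and has perfect information, so it suffices to show that no deterministic strategy of Lister is winning. Fix such a strategy.

Let Chooser pick $\omega$ and $\nu$ uniformly and independently. In round $i$, she draws a fresh, uniformly random bit string of length $w_{i-1}$ with $w_i$ ones, and uses its successive bits as her decisions.

Given the earlier play, the set $V_i$ determines this string, because we can replay Lister's strategy and answer by membership in $V_i$. Thus strings correspond bijectively to $w_i$-element subsets of $V_{i-1}$, and $V_i$ is uniform given the earlier play. It follows that $V_m$ is a uniform $w_m$-element subset of $V_0$, independent of $(\omega,\nu)$. Put $\mu=w_m/n=4n^2u$.

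*Spoiled blocks.* The last $\Delta_i$ bits of round $i$ contain $w_i/D$ ones in expectation. Given the first $i$ rounds, each block of $V_i$ lies in $V_m$ with probability $w_m/w_i$. Hence the expected number of spoiled blocks in $V_m$ is at most

$$\frac{m\,w_m}{D}=\frac{\theta\mu}{8m}.\tag{1}$$

*Aligned traces.* For each $W\subseteq V_0$, fix a maximal family $\mathcal M(W)$ of members of $\mathcal T$ that are carried by $W$ and pairwise share no block. The unused blocks of $W$ carry no member of $\mathcal T$, so their width is less than $u$. Each trace uses at most $m$ blocks, and therefore

$$m\,|\mathcal M(W)|>\mathrm{width}(W)-u.$$

The number of blocks of a given size in $V_m$ is hypergeometric, with mean $\mu$ and variance at most $\mu$. Its expected distance from $\mu$ is thus at most $\sqrt\mu$. So the expected width of $V_m$ is at least $\mu-n\sqrt\mu\ge\mu/2$. Since $u\le\mu/4$, the expected size of $\mathcal M(V_m)$ is at least $\mu/(4m)$.

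A fixed $(m,n)$-trace is aligned with probability at least $\theta$. Indeed, fix an injective naming of its blocks. Then $\nu$ extends this naming with probability at least $m^{-m}$, and $\omega$ is the resulting pattern with probability $1/|\Pi|$. By independence, the expected number of aligned members of $\mathcal M(V_m)$ is at least

$$\frac{\theta\mu}{4m}.\tag{2}$$

By (1) and (2), in some play $\mathcal M(V_m)$ has more aligned members than $V_m$ has spoiled blocks. These members share no block, so one of them has no spoiled block. Chooser wins that play. ∎

### 3.2 Simulating the Game

A *client* is a deterministic strategy that requests blocks of size at most $n$ and frees blocks that it holds. In a *dialogue below $N$*, each request is answered by an arbitrary block of the requested size that has address at most $N$ and is disjoint from the blocks held. The *load* of the client is the number of blocks it holds, counting a pending request as one block.

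**Lemma 2.** *Suppose that every pool below $N$ of width at least $u$ carries a member of $\mathcal T$. Then there is a client with the following properties in every dialogue below $N$.*

1. *Its load never exceeds $w_0+mnND/q$.*
2. *It stops after at most $w_0(2nN/u+2)^m$ requests.*
3. *When it stops, the trace of the dialogue has a member of $\mathcal T$ as a subtrace.*

*Proof.* The client maintains several plays of the selection game, which we call *attempts*. In each attempt, Chooser follows a winning strategy from Lemma 1, and Lister's moves are derived from the dialogue. An attempt also holds blocks, and it processes the letters of its pattern in order. To process $-x$, it frees all blocks of name $x$ that it holds. To process the $i$-th positive letter, it plays round $i$ as described below.

We construct clients $G_0,\dots,G_m$. The client $G_i$ stops with one attempt that has completed $i$ rounds and has processed all letters before the next positive letter. At that point, $G_i$ holds only the blocks of this attempt, and they belong to $V_i$.

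*The client $G_0$.* It requests $w_0/n$ blocks of each size and then frees them all. They were live together, so they form a pool $V_0$ below $N$. Lemma 1 applies to $V_0$, and Chooser's strategy supplies $\omega$ and $\nu$.

*The client $G_i$.* It runs fresh copies of $G_{i-1}$, one after another, under the following rules.

- **Starting the round.** When a copy delivers an attempt, let $+x$ be the $i$-th positive letter of its pattern. The attempt holds no block of name $x$. It lists all blocks of its $V_{i-1}$ with other names, and frees any held block that Chooser rejects. If there is no $i$-th positive letter, it treats all of $V_{i-1}$ in this way. The blocks not yet listed are *wanted* by the attempt. The attempt *waits* while it wants more than $\Delta_i$ blocks.

- **Intercepting answers.** Each request of the running copy is forwarded. If the answer is wanted by a waiting attempt, that attempt lists it, keeps it if Chooser accepts, and frees it otherwise. The request is then repeated. Any other answer is passed to the running copy.

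- **Finishing the round.** As soon as a delivered attempt wants at most $\Delta_i$ blocks, it lists them in any order without obtaining them. These blocks are spoiled. The attempt then processes the negative letters that follow. Finally, $G_i$ frees all blocks that it holds outside this attempt, and stops.

Each copy of $G_{i-1}$ sees a dialogue below $N$, so the construction can be iterated.

*Number of waiting attempts.* Every block of an attempt's $V_0$ was passed to the copy that created the attempt. At that time all earlier attempts of $G_i$ were waiting, and none of them wanted the block. Wanted sets only shrink, so the wanted sets of the waiting attempts are pairwise disjoint. There are at most $nN$ possible answers, and hence at most $nN/\Delta_i$ attempts wait. No attempt stops waiting before $G_i$ finishes. Therefore $G_i$ starts at most $nN/\Delta_i+1$ copies.

*Load.* A waiting attempt holds only blocks accepted in round $i$, so it holds at most $w_i$ blocks. Together, the waiting attempts hold at most $nNw_i/\Delta_i=nND/q$ blocks. Until Chooser decides on an intercepted block, we count it as the running copy's pending request. Thus the load bound for $G_i$ exceeds that for $G_{i-1}$ by at most $nND/q$. The load of $G_0$ is at most $w_0$, which proves property 1.

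*Requests.* Put $T_i=w_0(2nN/u+2)^i$. The client $G_0$ makes $T_0$ requests. Inductively, a copy of $G_{i-1}$ receives at most $T_{i-1}$ answers, and the attempt that it delivers intercepts at most $w_{i-1}\le T_{i-1}$ more. Hence $G_i$ stops after at most $2(nN/\Delta_i+1)T_{i-1}\le T_i$ requests. This proves property 2.

*The subtrace.* The attempt delivered by $G_m$ is a complete play won by Chooser. Let $\tau\in\mathcal T$ be an aligned trace on unspoiled blocks of $V_m$, and let $\beta$ be its block of name $x$. Since $\beta$ is unspoiled, it was obtained by interception while each letter $+x$ was processed. Since $\beta\in V_m$, it was never rejected. It was therefore held until the next letter $-x$ was processed, or until the end if there is no such letter. The letters were processed in order, so deleting all other objects leaves exactly $\tau$. ∎

### 3.3 Soundness on a Pool

Define

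$$\gamma=\gamma(m,n)=\frac1{8n^3(3mnD)^m},\qquad K=K(m,n)=(6n/\gamma)^m.$$

**Proposition 1 (Forcing).** *Let $u=\lfloor\gamma k/c^m\rfloor\ge1$, and let $\mathcal T$ be a set of $(m,n)$-traces. Suppose that every pool below $ck$ of width at least $u$ carries a member of $\mathcal T$. Then a single client makes every $(n,k,c)$-allocator exhibit a member of $\mathcal T$ within $Kc^{m(m+1)}k$ requests.*

*Proof.* Apply Lemma 2 with $N=ck$ and $q=D\lceil2mnc\rceil\le3mnDc$. Then $mnND/q\le k/2$ and $w_0=4n^3uq^m\le k/2$. The load is at most $k$, so the allocator must answer every request. Since $u\ge\gamma k/(2c^m)$, we have $2nN/u+2\le6nc^{m+1}/\gamma$. This gives the bound on the number of requests. ∎

The client sees only the blocks returned to it. Because Lemma 2 allows arbitrary answers, it also produces such a subtrace against a randomized allocator that always respects the address bound.

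**Theorem 1 (Pool Theorem).** *For every $m\ge1$ and every $(n,k,c)$-allocator $A$, there is a pool $U$ below $ck$, of width at least $\lfloor\gamma k/c^m\rfloor$, such that $A$ exhibits every $(m,n)$-trace carried by $U$. Moreover, each such trace is a subtrace of an $A$-trace with at most $Kc^{m(m+1)}k$ allocations.*

*Proof.* Put $u=\lfloor\gamma k/c^m\rfloor$. If $u=0$, take the empty pool. Otherwise, let $\mathcal T$ consist of the $(m,n)$-traces that are not subtraces of any $A$-trace with at most $Kc^{m(m+1)}k$ allocations. The conclusion of Proposition 1 is false for this $\mathcal T$. Hence some pool below $ck$ of width at least $u$ carries no member of $\mathcal T$. ∎

The restriction to a pool can be written in the program language. For a nonempty pool $U$, let $\mathbb C^U$ be obtained from $\mathbb C$ by replacing each $x:=\mathtt{alloc}(t)$ with the finite choice

$$\sum_{[l,l+z)\in U}\bigl(\mathtt{assume}(t\approx z);\ x:=\mathtt{alloc}(t);\ \mathtt{assume}(x\approx l)\bigr).$$

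**Corollary 1 (Soundness on a pool).** *Let $A$ and a nonempty $U$ be as in Theorem 1, and let $\mathbb C$ be loop-free with at most $m$ allocation commands. If $[\mathsf{emp}]\ \mathbb C^U\ [\epsilon:Q]$ is valid, then every state satisfying $Q$ ends a run of $\mathbb C$ that starts on the empty heap, exits with $\epsilon$, and is realized by $A$.*

*Proof.* A run of $\mathbb C^U$ from the empty heap gives a run of $\mathbb C$ with the same final state and exit. Its trace is an $(m,n)$-trace carried by $U$. ∎

### 3.4 The Exponent

We next show that the loss in width is close to necessary. Let $n=1$ and identify blocks with addresses. For $a\ne a'$, an *$r$-relay* on $a,a'$ is the trace with $r+2$ allocations that has the form

$$+a\ \ {+a'}\ \ {-a}\ \ {+a}\ \ {-a'}\ \ {+a'}\ \cdots$$

and ends with its last allocation.

**Proposition 2.** *Let $r,d,k\ge1$, and partition the addresses into groups. Assume that every group has at most $d^r$ elements, or that $k\le d^r$. Then some $(1,k,rd+1)$-allocator exhibits no $r$-relay on two addresses of the same group.*

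*Proof.* Let $o$ be an object with address $a$. For $0\le j\le r$, let $C_j(o)$ be the set of addresses $a'$ in the group of $a$ with the following property: the trace up to the allocation of $o$ has as a subtrace a $j$-relay on $a$ and $a'$, in either order, whose last object is $o$. We maintain

$$|C_j(o)|<d^{r-j}\qquad(0\le j\le r).\tag{3}$$

The set $C_0(o)$ consists of the other addresses of the group that are live when $o$ is allocated. So (3) holds for $j=0$.

Let $j\ge1$ and $a'\in C_j(o)$, and let $o'$ be the object live at $a'$ when $o$ is allocated. Truncating the relay at the allocation of $o'$ shows that $a\in C_{j-1}(o')$. Thus (3) is preserved if the allocator returns a free address $a$ such that, for each $1\le j\le r$, fewer than $d^{r-j}$ live objects $o'$ have $a\in C_{j-1}(o')$.

By (3), each $j$ excludes at most $kd^{r-j+1}/d^{r-j}=kd$ addresses. Fewer than $k$ addresses are live. A suitable address at most $(rd+1)k$ therefore exists. Finally, (3) gives $C_r(o)=\emptyset$ for every $o$. ∎

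Take groups of $d^r$ consecutive addresses, with $m=r+2$ and $c=rd+1$. A pool as in Theorem 1 has at most one address in each group. Its width is at most $\lceil ck/d^r\rceil\le\lceil(2r)^rk/c^{m-3}\rceil$. Hence, for $m\ge3$, the exponent in Theorem 1 cannot be lowered below $m-3$.

## 4 Unavoidable Bugs and Their Decidability

### 4.1 The Density Criterion

We represent a bug by the set of $(m,n)$-traces of the failing runs of a program from a given precondition. The program may contain loops and may compute anything from its addresses.

**Definition 7 (Unavoidability).** A set $\mathcal T$ of $(m,n)$-traces is *unavoidable* if, for every $c\ge1$ and all sufficiently large $k$, no $(n,k,c)$-allocator hides $\mathcal T$.

**Theorem 2 (Density Criterion).** *A set $\mathcal T$ of $(m,n)$-traces is unavoidable if and only if, for every $\delta>0$ and all sufficiently large $N$, every pool below $N$ of width at least $\delta N$ carries a member of $\mathcal T$.*

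*Proof.* Suppose that the condition holds, and fix $c$. Put $N=\lfloor ck\rfloor$ and $\delta=\gamma/(2c^{m+1})$. For large $k$, the pool that Theorem 1 gives for an $(n,k,c)$-allocator has width at least $\delta N$. It carries a member of $\mathcal T$, and the allocator exhibits that member.

Conversely, suppose that for some $\delta\in(0,1]$ and infinitely many $N$, a pool below $N$ of width at least $\delta N$ carries no member of $\mathcal T$. Its pool allocator is an $(n,\lceil\delta N\rceil,1/\delta)$-allocator that hides $\mathcal T$. ∎

Theorem 1 also applies when the overhead grows with $k$. We give two consequences.

The *arithmetic-free fragment* has only variables and $\mathtt{null}$ as terms, except that every allocation is $\mathtt{alloc}(1)$. Its states have only blocks of size one, and its tests use only $\approx$ and $\not\approx$. Its assertions are built from these tests, $\mathsf{emp}$, $\mapsto$ and $\not\mapsto$. This is the setting of ISL without arrays.

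**Corollary 2.** *In the arithmetic-free fragment, let $[P]\ \mathbb C\ [\epsilon:Q]$ be valid and let $Q$ be satisfiable. If $c(k)=k^{o(1)}$, then for all large $k$, every $(1,k,c(k))$-allocator realizes a run from $P$ to $Q$ with exit $\epsilon$. For each fixed $\kappa>0$, this statement fails for $c(k)=k^\kappa$.*

*Proof.* Take a run from $P$ to $Q$ with exit $\epsilon$, and let $m\ge1$ bound the number of allocations in its trace. For large $k$, the pool of Theorem 1 has at least $m$ blocks. Choose a permutation of $\mathbb N$ that fixes $0$ and sends the addresses of the trace into the pool. Commands and assertions of the fragment are invariant under such permutations. The permuted run is therefore as required.

For the last claim, take $r>1/\kappa$. Consider the program that allocates $x$ and $y$, then executes

$$\mathtt{free}(v);\ z:=\mathtt{alloc}(1);\ \mathtt{assume}(z\approx v)$$

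$r$ times with $v=x,y,x,\dots$, and then calls $\mathtt{error}()$. Its failing runs from the empty heap have exactly the $r$-relays as traces. It has a valid $er$ triple from $\mathsf{emp}$ with postcondition $x\mapsto\mathtt{null}*y\mapsto\mathtt{null}*z\approx v$, for the last $v$. Proposition 2, with one group and $d=\lceil k^{1/r}\rceil$, hides these traces with overhead $O(k^{1/r})$. ∎

With pointer arithmetic, the cost of hiding a bug can be unbounded and yet smaller than every power of $k$. Let $\mathbb C_{\rm ap}$ be the program for failure (b) of Section 1:

$$x:=\mathtt{alloc}(1);\ y:=\mathtt{alloc}(1);\ z:=\mathtt{alloc}(1);\ \mathtt{assume}(x<y*x+z\approx y+y);\ \mathtt{error}().$$

**Corollary 3.** *Let $c(k)$ be the least overhead of an allocator with $n=1$ and capacity $k$ that hides the traces of the failing runs of $\mathbb C_{\rm ap}$ from the empty heap. For an absolute constant $\kappa>0$,*

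$$\exp\bigl(\Omega((\log k)^\kappa)\bigr)\le c(k)\le\exp\bigl(O(\sqrt{\log k})\bigr).$$

*Proof.* Let $r_3(N)$ be the largest size of a subset of $\{1,\dots,N\}$ without a nonconstant three-term arithmetic progression. Behrend [1] proved $r_3(N)\ge N\exp(-O(\sqrt{\log N}))$. The corresponding pool allocator gives the upper bound.

Kelley and Meka [9] proved $r_3(N)\le N\exp(-\Omega((\log N)^\kappa))$ for some $\kappa\in(0,1)$. Write $c=c(k)$. Theorem 1 with $m=3$ gives $\lfloor\gamma k/c^3\rfloor\le r_3(\lfloor ck\rfloor)$. Hence either $c^3>\gamma k$ or $\gamma/(2c^4)\le\exp(-\Omega((\log k)^\kappa))$. Both cases give the lower bound. ∎

### 4.2 Deciding Unavoidability

Let $\mathbb C$ be loop-free, with at most $m\ge1$ allocation commands. Let $\mathsf{Err}_n(\mathbb C)$ be the set of traces of those failing runs from the empty heap whose blocks have size at most $n$.

For $0\le j\le m$ and $\vec z\in\{1,\dots,n\}^j$, let $E_{\vec z}$ be the set of $\vec a\in\mathbb N^j$ such that some failing run from the empty heap allocates exactly $[a_1,a_1+z_1),\dots,[a_j,a_j+z_j)$, in this order.

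**Lemma 3.** *One can compute a formula $\varphi_{\vec z}$ defining $E_{\vec z}$ that is a Boolean combination of linear congruences and inequalities $\ell(\vec a)+\ell_0\ge0$. Here $\ell$ is a homogeneous linear form with integer coefficients, and $\ell_0$ is an integer.*

*Proof.* Rename the local variables apart. There are finitely many ways to resolve the choices $+$ and to select the failing command. For each, the relevant part of every intermediate state is a tuple of fixed length. It contains the values of the variables and, for each allocation so far, its address, a liveness bit and the contents of its cells. Each atomic command, and its failure condition, is definable on these tuples in Presburger arithmetic. Quantify everything except $\vec a$ existentially, take the finite disjunction, and eliminate the quantifiers [4]. ∎

Let $M$ be a common multiple of all moduli in these formulas that exceeds $n$ and every $|\ell_0|$. For an inequality of $\varphi_{\vec z}$, define a form in $n$ variables by

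$$\bar\ell(\alpha_1,\dots,\alpha_n)=\ell(\alpha_{z_1},\dots,\alpha_{z_j}).$$

Let $\mathcal F$ consist of the nonzero forms $\bar\ell$, the forms $\alpha_z$, and the forms $\alpha_z-\alpha_{z'}$ for $z\ne z'$.

**Definition 8 (Layouts).** A *layout* $\lambda$ consists of residues $\rho_1,\dots,\rho_n$ modulo $M$ and a strict sign for each form in $\mathcal F$. The signs must be attained simultaneously at some point of $(0,1)^n$. The formula $\varphi^\lambda_{\vec z}(\vec\imath)$ is obtained from $\varphi_{\vec z}$ as follows.

1. Replace each congruence by its truth value at $(\rho_{z_1},\dots,\rho_{z_j})$.
2. Replace each inequality with $\bar\ell\ne0$ by true if $\bar\ell$ has positive sign, and by false otherwise.
3. Replace each inequality with $\bar\ell=0$ by $\ell(\vec\imath)\ge0$ if $\ell_0\ge0$, and by $\ell(\vec\imath)>0$ otherwise.

A layout describes a memory in which each size has its own region of equally spaced blocks. The variables $\vec\imath$ are positions within these regions. The next proposition says that these finitely many layouts represent all linear-space allocators.

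**Proposition 3 (Layout criterion).** *For loop-free $\mathbb C$, the set $\mathsf{Err}_n(\mathbb C)$ is unavoidable if and only if, for every layout $\lambda$, some $\varphi^\lambda_{\vec z}$ is satisfiable over $\mathbb N$.*

The proof combines Theorem 2 with Szemerédi's theorem and is given in Appendix A.

**Theorem 3 (Decidability).** *Given a loop-free program $\mathbb C$ and a bound $n$, it is decidable whether $\mathsf{Err}_n(\mathbb C)$ is unavoidable.*

*Proof.* The layouts can be enumerated by linear programming. The condition in Proposition 3 is then a finite Boolean combination of Presburger sentences. ∎

For example, let $n=1$. The test $y\approx x+1$ of failure (a) becomes $i_2>i_1\land i_1\ge i_2$, which is unsatisfiable. The test of failure (b) becomes $i_1<i_2\land i_1+i_3=2i_2$, which is satisfiable. Thus (a) can be hidden in linear space and (b) cannot.

### 4.3 Variable-Length Arrays

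If all allocation sizes are constants, Theorem 3 applies with the largest of them as $n$. For variable sizes, no suitable bound can be computed.

**Theorem 4 (Undecidability).** *Given a loop-free program $\mathbb C$, it is undecidable whether $\mathsf{Err}_n(\mathbb C)$ is unavoidable for some $n$.*

*Proof.* It is undecidable whether a finite set of Wang tiles tiles the plane [3]. By compactness, this is equivalent to tiling $\mathbb N^2$. Number the tiles $0,\dots,p-1$. Call a triple of tiles *bad* if the second does not fit to the right of the first, or the third does not fit above the first. The program $\mathbb C$ begins with

$$w:=\mathtt{*};\ \mathtt{assume}(0<w);\ x:=\mathtt{alloc}(w);\ y:=\mathtt{alloc}(2w);\ z:=\mathtt{alloc}(3w),$$

where constant multiples abbreviate sums. It then chooses a bad triple, assumes that it is the triple of residues of $x,y,z$ modulo $p$, and calls $\mathtt{error}()$. A residue $i$ of $x$ is tested by $v:=\mathtt{*};\ \mathtt{assume}(x\approx pv+i)$. An empty choice is $\mathtt{assume}(0<0)$.

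Suppose that $T$ tiles $\mathbb N^2$. For $w=2^a3^bw'$ with $w'$ coprime to $6$, put $\chi(w)=T(a,b)$. Given $n$, place blocks of each size $w\le n$ at the addresses $2pn(in+w)+\chi(w)$, for $i\ge0$. These blocks are pairwise disjoint, and those below $N$ form a pool of width $\Omega(N)$. No triple $(\chi(w),\chi(2w),\chi(3w))$ is bad. By Theorem 2, $\mathsf{Err}_n(\mathbb C)$ is not unavoidable.

Suppose that there is no tiling. By compactness, there is an $s$ such that every assignment $T$ of tiles to $\{0,\dots,s\}^2$ contains a bad triple $(T(a,b),T(a+1,b),T(a,b+1))$. Put $n=6^s$. In any pool of positive width, choose one block of each size $2^a3^b$ with $a,b\le s$, and let $T(a,b)$ be its address modulo $p$. A bad triple gives a failing run whose trace the pool carries. By Theorem 2, $\mathsf{Err}_n(\mathbb C)$ is unavoidable. ∎

## 5 Related Work

### 5.1 Allocation in under-approximate logics

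Raad et al. [14] introduced ISL and its treatment of deallocated cells. Lee and Nakazawa [10, 11] studied relative completeness, and our language and block semantics are taken from [11]. These works relate proofs to a semantics with nondeterministic allocation. Moine, Westrick and Tassarotti [12] give a sound and complete concurrent incorrectness logic for a subset of OCaml. It treats locations abstractly, and its completeness theorem concerns properties that do not depend on the locations chosen. Our results concern a further step, from the nondeterministic semantics to an allocator, and they allow arbitrary dependence on addresses.

### 5.2 Heap manipulation and space bounds

Steering an allocator by extra requests is a familiar technique in security. Heelan, Melham and Kroening [7] automate it by black-box search and evaluate the search on particular allocators. Theorem 1 gives a guarantee for every allocator in our model.

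Robson [15] and, more recently, Bender et al. [2] bound the space lost to fragmentation when sizes vary widely. We keep sizes bounded, so that linear space is achievable, and ask what an allocator can prevent within that space. Israeli and Li [8] prove a lower bound on the number of reusable labels needed to record the relative ages of live items, which is one particular constraint on reuse. The allocator in Proposition 2 adapts the idea of withholding memory according to overlapping lifetimes, as in interval-based reclamation [18].

### 5.3 Combinatorial tools

Deriving a winning strategy from random play, as in Lemma 1, is a standard method; see Spencer [16]. The connection between translation invariance of linear equations and their solvability in all dense sets is a known consequence of Szemerédi's theorem [17]; see Frankl, Graham and Rödl [6]. Appendix A extends this reasoning to Presburger formulas over several dense sets. It applies to allocators because Theorem 1 removes their dependence on history.

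## 6 Conclusions and Future Work

We proved that every space-efficient allocator realizes the ISL semantics on a large pool, for runs with boundedly many allocations of bounded size and with the help of a second client. For such runs, the bugs that no linear-space allocator hides are exactly those that every dense pool carries. For loop-free programs started on the empty heap, this gives a decision procedure once a bound on block sizes is supplied.

Several questions remain. The optimal exponent in Theorem 1 lies between $m-3$ and $m$, and we have not determined the complexity of the problem in Theorem 3. Our results also leave open the case of runs whose number of allocations grows with the capacity, and the case of allocators that inspect the program's memory before reusing a block.

## Appendix A. Proof of Proposition 3

We use Szemerédi's theorem [17] in the following form. For every $J\ge2$ and $\delta>0$, and all sufficiently large $N$, every subset of $\{1,\dots,N\}$ with at least $\delta N$ elements contains a nonconstant arithmetic progression of length $J$.

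A pool carries a member of $\mathsf{Err}_n(\mathbb C)$ exactly when, for some $\vec z$ and some $\vec a\in E_{\vec z}$, it contains all the blocks $[a_p,a_p+z_p)$. Let $L\ge2$ be an integer that bounds the sum of the absolute values of the coefficients of each $\ell$.

**Lemma 4.** *Let $\lambda$ be a layout, $\vec\alpha\in(0,1)^n$ and $\xi>0$. Suppose that each $f\in\mathcal F$ has at $\vec\alpha$ the sign given by $\lambda$, and that $|f(\vec\alpha)|\ge2L\xi$. Let $\xi N\ge M$, let $d$ be a positive multiple of $M$, and let $g_z\equiv\rho_z\pmod M$ for each $z$. If $\vec\imath\in\mathbb N^j$ and the numbers $a_p=g_{z_p}+d\,i_p$ satisfy $|a_p-\alpha_{z_p}N|\le\xi N$, then*

$$\varphi_{\vec z}(\vec a)\iff\varphi^\lambda_{\vec z}(\vec\imath).$$

*Proof.* We compare the atoms. The congruences agree because $a_p\equiv\rho_{z_p}\pmod M$. If $\bar\ell\ne0$, then

$$|\ell(\vec a)+\ell_0-N\bar\ell(\vec\alpha)|\le L\xi N+|\ell_0|<2L\xi N\le|N\bar\ell(\vec\alpha)|,$$

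so $\ell(\vec a)+\ell_0$ has the sign of $\bar\ell(\vec\alpha)$. If $\bar\ell=0$, then $\ell(\vec a)+\ell_0=d\,\ell(\vec\imath)+\ell_0$. Since $d>|\ell_0|$, this is nonnegative exactly when the replacement in Definition 8 holds. ∎

### A.1 If some layout has no solution, the bug can be hidden

Suppose that every $\varphi^\lambda_{\vec z}$ is unsatisfiable. Choose $\vec\alpha\in(0,1)^n$ with the signs of $\lambda$. Choose $\xi>0$ so small that $|f(\vec\alpha)|\ge2L\xi$ for all $f\in\mathcal F$, and $\alpha_z+\xi\le1$ for all $z$.

Let $U$ contain, for each $z$, the blocks of size $z$ whose addresses lie in $(\alpha_zN,(\alpha_z+\xi)N]$ and are congruent to $\rho_z$ modulo $M$. Blocks of one size are disjoint because $M>n$. The intervals for different sizes are at least $(2L-1)\xi N$ apart, because $\alpha_z-\alpha_{z'}\in\mathcal F$. So for large $N$, $U$ is a pool below $N$ of width at least $\lfloor\xi N/M\rfloor$.

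Apply Lemma 4 with $d=M$, taking as $g_z$ the least address of a block of size $z$ in $U$. It shows that $U$ carries no member of $\mathsf{Err}_n(\mathbb C)$. By Theorem 2, this set is not unavoidable.

### A.2 If every layout has a solution, the bug is unavoidable

Fix a solution $(\vec z,\vec\imath)$ for each layout. Let $J\ge2$ exceed all entries of these finitely many vectors $\vec\imath$. Fix $\delta>0$, and let $U$ be a pool below $N$ of width at least $\delta N$. In what follows, $N$ is large in terms of $\mathbb C$, $n$ and $\delta$ only.

*Step 1: residues.* Put $\delta_1=\delta/M$. For each $z$, choose a residue $\rho_z$ such that the set $S_z$ of addresses of size-$z$ blocks of $U$ congruent to $\rho_z$ has at least $\delta_1N$ elements.

*Step 2: regions.* Fix an integer $H>4L|\mathcal F|(4/\delta_1)^n$ and put $\xi=1/H$. Call $y\in\{0,\dots,H-1\}$ *rich for $z$* if the interval $(y\xi N,(y+1)\xi N]$ contains at least $\delta_1\xi N/2$ elements of $S_z$.

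The intervals that are not rich contain at most $\delta_1N/2$ elements of $S_z$ in total. Each interval contains at most $2\xi N$ integers. So at least $\delta_1H/4$ values are rich for $z$. Hence at least $(\delta_1H/4)^n$ vectors $\vec y$ have $y_z$ rich for $z$ for every $z$.

Each $f\in\mathcal F$ is a nonzero integer form, so it takes any given value on at most $H^{n-1}$ vectors. Thus $|f(\vec y)|<2L$ holds for at most $4LH^{n-1}$ vectors. By the choice of $H$, some $\vec y$ is rich in every coordinate and has $|f(\vec y)|\ge2L$ for all $f\in\mathcal F$.

Put $\vec\alpha=\xi\vec y$. It lies in $(0,1)^n$, since $\mathcal F$ contains the coordinate forms. Its signs and the residues $\rho_z$ form a layout $\lambda$. Let $S'_z=S_z\cap(\alpha_zN,(\alpha_z+\xi)N]$. Then $|S'_z|\ge\delta_2N$, where $\delta_2=\delta_1\xi/2$.

*Step 3: a common difference.* For integers $v_2,\dots,v_n\in(-N,N)$ and $v_1=0$, let

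$$S(\vec v)=\{a\mid a+v_z\in S'_z\text{ for all }z\}.$$

The sizes of these sets sum to $\prod_z|S'_z|\ge(\delta_2N)^n$. So one of them has at least $\delta_2^nN/2^{n-1}$ elements. By Szemerédi's theorem, it contains $g,g+d,\dots,g+(J-1)d$ with $d>0$. Since $S(\vec v)\subseteq S_1$, the difference $d$ is a multiple of $M$. Put $g_z=g+v_z$. Then $g_z+di\in S'_z$ for all $z$ and all $0\le i<J$.

*Step 4: the run.* Let $(\vec z,\vec\imath)$ be the solution fixed for $\lambda$, and put $a_p=g_{z_p}+d\,i_p$. Every block $[a_p,a_p+z_p)$ belongs to $U$, and Lemma 4 gives $\vec a\in E_{\vec z}$. Thus $U$ carries a member of $\mathsf{Err}_n(\mathbb C)$. By Theorem 2, this set is unavoidable. ∎
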